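# On the number of convex envelopes needed to relax polynomial functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of convex pieces needed to cover a convex body $P$ so that, on each piece, the convex and concave envelopes of some given polynomials differ by at most $\varepsilon$. For polynomials of degree at most $d$ in $n$ variables, we determine this number up to factors depending only on $n$ and $d$, for all coefficients, all $P$ and every $\varepsilon>0$. We first prove that the elementary volume lower bound is attained, up to such a factor, by a partition, and by a triangulation when $P$ is a polytope with a bounded number of facets. For a single polynomial, and for any finite family of bivariate polynomials, we then obtain a closed formula. In these two cases its binary logarithm is also, up to an additive constant, the least number of integer variables in a mixed-integer convex relaxation of the graph with accuracy $\varepsilon$. Examples show that Hessians do not determine the answer for two polynomials in five variables, and that the volume bound is no longer tight if only the convex envelope has to be accurate.

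KEYWORDS: convex envelopes, piecewise relaxations, triangulations, mixed-integer convex programming.

## 1 Introduction

Global optimization methods usually replace a nonconvex term $f$ by a variable which lies between the convex and the concave envelope of $f$. When the envelopes are too far apart, the domain is subdivided, by branching or by means of binary variables [5, 8, 23]. The envelopes of $xy$ are known over rectangles [19], triangles [16] and polygons (see [9] for recent work). Locatelli and Schoen [17] show how to evaluate the envelopes of a class of bivariate functions over triangles and general polygons. Once pieces of any shape can be handled, it is natural to ask how many of them a given accuracy requires.

For bivariate quadratics, triangulations are studied in [4, 22], and [4] gives a constant-factor guarantee for $xy$. The minimum number of linear pieces for nonlinear functions is the subject of [7]. For sampled bivariate functions a logarithmic guarantee is known [1]. In the convex case, economical coverings are obtained from Macbeath regions [2, 3]. For smooth bivariate functions, the theory of anisotropic meshes [6, 20] leads to about $\varepsilon^{-1}\int\sqrt{|\det\nabla^2f|}$ triangles as $\varepsilon\to0$. This does not say at which accuracy the limit sets in, and Mirebeau [20] points out that an estimate valid for every number of triangles is missing. In harmonic analysis, coverings by nearly flat pieces have been built uniformly for bivariate polynomials [15], with decoupling inequalities as the goal.

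Limits are of little help in branch-and-bound, where the domain changes at every node and the accuracy is moderate. We therefore look for a count which:

- holds at every accuracy and over every convex domain;
- is uniform in the coefficients, with no convexity or nondegeneracy assumption;
- is a lower bound even for overlapping pieces of arbitrary convex shape;
- is achieved by a partition.

We obtain such a count, up to constant factors, for polynomials of fixed degree in a fixed number of variables. For one bivariate polynomial $f$ over a convex polygon $P$ it reads

$$1+\sqrt{\frac{\operatorname{gap}(P)}{\varepsilon}}+\frac1\varepsilon\int_P\sqrt{|\det\nabla^2f|},$$

where $\operatorname{gap}(P)$ is the largest distance between the two envelopes over $P$.

In Section 2 we prove the main result: for any finite family of polynomials, the volume lower bound is tight up to a factor depending only on dimension and degree. In Section 3 we evaluate the bound for a single polynomial and compare it with all mixed-integer convex relaxations. In Section 4 we do the same for families of bivariate polynomials, and give examples marking the limits of the results.

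## 2 Partitions which attain the volume bound

Let $P\subset\mathbb R^n$ be a convex body and let $F=(f_1,\dots,f_m)$ consist of polynomials of degree at most $d$, where $d\ge2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$ and $d$, unless stated otherwise. We write $B$ for the unit ball and $|C|$ for volume.

Let $CE_{f,C}$ be the convex envelope of $f$ over a compact convex set $C$, and put

$$\operatorname{gap}(C)=\max_k\max_{x\in C}\,\bigl[-CE_{-f_k,C}(x)-CE_{f_k,C}(x)\bigr].$$

This is the largest value of $\int f_k\,d\mu-\int f_k\,d\nu$ over probability measures $\mu,\nu$ on $C$ with the same barycenter. Hence it increases with $C$. For one function and a convex body $C$, it is a seminorm which vanishes exactly on the affine functions.

We call $C$ *flat* if $\operatorname{gap}(C)\le\varepsilon$. Let $N(\varepsilon)$ be the least number of flat subsets of $P$ which cover $P$. Let $v(x)$ be the largest volume of a flat subset of $P$ containing $x$. The *volume bound* is

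$$V(\varepsilon)=\int_P\frac{dx}{v(x)}.$$

Each flat set contributes at most 1 to this integral, so $V(\varepsilon)\le N(\varepsilon)$.

The converse is harder because the largest flat sets through a point need not resemble each other. For $xy$, all axis-parallel rectangles of the same area have the same gap. We must choose the shapes consistently from point to point.

In the proofs we use three normalizations.

1. By John's theorem and an affine change of variables, $B\subseteq P\subseteq nB$.
2. After dividing $F$ by $\varepsilon$, we have $\varepsilon=1$.
3. Among the $f_k$ we select a basis of their span whose determinant has maximal absolute value. By Cramer's rule, every $f_k$ is a combination of these $O(1)$ *basic* functions with coefficients in $[-1,1]$.

Let $F_x(u)$ be the vector with components $f_k(x+u)-f_k(x)-\nabla f_k(x)^Tu$, for the basic $f_k$. Matrices and tensors carry the Euclidean norm of their entries. For a polynomial map $g$ without affine part, put $\|g\|^2=\sum_{p\ge2}\|D^pg(0)\|^2$. This norm is invariant under orthogonal changes of variables, and $\|g\circ tI\|\le t^2\|g\|$ for $0<t\le1$. For every invertible $A$,

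$$\operatorname{gap}(x+AB)\asymp\|F_x\circ A\|,\tag{1}$$

$$\|F_{x+Au}\circ A\|\le e^{|u|}\,\|F_x\circ A\|.\tag{2}$$

Indeed, (1) is the equivalence of norms in finite dimension, and (2) follows by expanding each derivative in its Taylor series.

Call $A$ *admissible at $x$* if $\|F_x\circ A\|\le1$ and $\|A\|\le1$. Define

$$\rho(x)=\inf\{|\det A|^{-1}:\ A\text{ admissible at }x\},\qquad \rho^*=\sup_P\rho .$$

The first lemma says that $\rho$ behaves like a polynomial. Invariants have been used in this way by Mirebeau [20] and Gressman [10].

**Lemma 2.1** *There are $O(1)$ polynomials $p_j$ of degree $O(1)$, and rational numbers $\gamma_j>0$ depending only on $n,d$, such that $\rho\asymp\sum_j|p_j|^{\gamma_j}$. Consequently:*

1. *$\rho^*\asymp\int_B\rho$;*
2. *given $O(1)$ polynomials $h_l$ of degree $O(1)$, there is $x\in\frac12B$ such that $\rho(x)\gtrsim\rho^*$ and $|h_l(x)|\gtrsim\max_{(n+1)B}|h_l|$ for all $l$.*

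**Proof.** Consider pairs $G=(g,M)$, where $M$ is an $n\times n$ matrix and $g$ is a polynomial map with $\binom{n+d}{d}$ components and terms of degrees $2,\dots,d$. We pad $F_x$ with zero components if necessary. Put $GA=(g\circ A,MA)$ and

$$[G]=\inf\{t>0:\ \|g\circ t^{-1}I\|\le1,\ \|M\|\le t\},\qquad \mu(G)=\inf_{\det A=1}[GA].$$

The function $[G]$ is continuous, positive for $G\neq0$, and satisfies $[G\,tI]=t[G]$ for $t>0$. Moreover, $\rho(x)=\mu(F_x,I)^n$.

We use two facts about polynomial representations of $SL_n(\mathbb R)$. The algebra of invariant polynomials is finitely generated (Hilbert). If all invariants without constant term vanish at $G$, then $0$ lies in the closure of the real orbit of $G$ (the Hilbert–Mumford criterion over $\mathbb R$, see [13]).

Choose generators with $I_j(G\,tI)=t^{d_j}I_j(G)$ and $d_j\ge1$. Homogeneity and invariance give $\max_j|I_j|^{1/d_j}\lesssim\mu$. If the reverse inequality failed, there would be a sequence with $[G_\nu]=1$, $\mu(G_\nu)\ge\frac12$ and $I_j(G_\nu)\to0$ for all $j$. At a limit point $G$ all generators would vanish, while $[GA]\ge\frac12$ whenever $\det A=1$. This contradicts the second fact. So we can take $p_j(x)=I_j(F_x,I)$ and $\gamma_j=n/d_j$.

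By compactness, $\int_B|p|^{\gamma_j}\asymp\max_{(n+1)B}|p|^{\gamma_j}$ for polynomials of bounded degree. This gives Point 1. Likewise, the maximum modulus over $\frac12B$ of a product of $O(1)$ such polynomials is comparable to the product of their maximum moduli over $(n+1)B$. Applying this to the nonzero $p_j$ and $h_l$ gives Point 2. □

To choose among shapes we need a uniform tie-breaking rule. Call a function on $\mathbb R^n$ *elementary* if it is a maximum of finitely many affine functions with gradients in $X=\mathbb Z^n\cap[-d,d]^n$.

**Lemma 2.2** *There is $\theta\in(0,\frac1{4n}]$, depending only on $n,d$, with the following property. If $q_0,\dots,q_n$ are elementary, then every minimizer of $\sum_k\theta^kq_k$ minimizes $(q_0,\dots,q_n)$ lexicographically.*

**Proof.** The hyperplanes $(\chi-\chi')^Tw=0$, for distinct $\chi,\chi'\in X$, cut $\mathbb R^n$ into pointed rational cones. Fix integer generators $w_l$ of their extreme rays. Let $\Lambda=\max|\chi^Tw_l|$, and take $\theta\le\frac1{4n}$ with $\Lambda\theta/(1-\theta)<1$.

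At a minimizer $s^*$, the directional derivatives $q_k'(s^*;w)$ are linear on each cone. At $w_l$ they are integers of modulus at most $\Lambda$, and $\sum_k\theta^kq_k'(s^*;w_l)\ge0$. So the first nonzero one, if any, is positive. By linearity, the vector of derivatives is lexicographically nonnegative for every $w$. The claim follows from $q_k(s^*+w)-q_k(s^*)\ge q_k'(s^*;w)$. □

The next lemma is the main step. It selects ellipsoids of nearly maximal volume which vary slowly in the sense of Hörmander [12, Section 1.4]. The convexity used in the proof goes back to Kempf and Ness [14].

**Lemma 2.3** *There are invertible matrices $A(x)$, $x\in\mathbb R^n$, and a constant $K=K(n,d)\ge1$ such that:*

1. *$\|F_x\circ A(x)\|\lesssim1$ and $\|A(x)\|\lesssim1$;*
2. *$|\det A(x)|\gtrsim1/\rho(x)$;*
3. *if $y\in x+K^{-1}A(x)B$, then $K^{-1}A(x)B\subseteq A(y)B\subseteq KA(x)B$.*

**Proof.** Let $\wedge^jM$ denote the array of $j\times j$ minors of $M$. Put

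$$\psi_0(A)=\tfrac12\log\bigl(1+\|F_x\circ A\|^2+\|A\|^2\bigr),\qquad \psi_k(A)=\log\|\wedge^{n+1-k}A^{-1}\|\quad(1\le k\le n),$$

and $\Psi_x=\sum_{k=0}^n\theta^k\psi_k$. Note that $\psi_1=-\log|\det A|$ and $\psi_n=\log\|A^{-1}\|$. Since $\psi_k\ge-n\psi_0$, we have

$$\Psi_x\ge\tfrac12\psi_0+\theta^n(\psi_n+n\psi_0),$$

where both summands are nonnegative. Thus $\Psi_x$ has compact sublevel sets in $GL_n(\mathbb R)$. Let $A(x)$ be any minimizer.

Write $e^s=\operatorname{diag}(e^{s_1},\dots,e^{s_n})$. By the singular value decomposition, every invertible matrix has the form $A(x)Oe^sO'$ with $O,O'$ orthogonal. An orthogonal factor on the right changes neither the $\psi_k$ nor admissibility. So we fix $O$, put $A=A(x)O$, and study the functions $s\mapsto\psi_k(Ae^s)$. All constants will be independent of $O$.

Each of these functions has the form $\frac12\log\sum_lc_l^2e^{2\chi_l^Ts}$, with $O(1)$ terms and $\chi_l\in X$. It is therefore convex, and it differs by $O(1)$ from the elementary function

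$$q_k(s)=\max_{l:\,c_l\ne0}\,(\log|c_l|+\chi_l^Ts).$$

Let $Z$ be the set of minimizers of $q=\sum_k\theta^kq_k$. It is nonempty and convex. By Lemma 2.2, every $q_k$ is constant on $Z$.

*The diameter of $Z$ is $O(1)$.* Let $s\pm w\in Z$. Order the rows of $e^{-s}A^{-1}$ greedily, each time taking one farthest from the span of those already taken. Let $h_1\ge\dots\ge h_n$ be these distances, and let $J_j$ index the first $j$ rows taken. In the resulting Gram–Schmidt basis, the $i$-th coordinate of every row has modulus at most $h_i$. Hence $\|\wedge^j(e^{-s}A^{-1})\|\lesssim h_1\cdots h_j$. On the other hand, the rows in $J_j$ alone give

$$\|\wedge^j(e^{-s\pm w}A^{-1})\|\ge h_1\cdots h_j\,\exp\Bigl(\pm\sum_{i\in J_j}w_i\Bigr).$$

These three norms are comparable, because $q_{n+1-j}$ is constant on $Z$. So $\sum_{i\in J_j}w_i=O(1)$ for all $j$. The sets $J_j$ are nested, whence $|w|\lesssim1$.

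*The minimum is sharp.* Hoffman's theorem [11] bounds the distance to a nonempty polyhedron $\{s:Ms\le b\}$ by the largest constraint violation times a constant depending only on $M$. The function $q$ is a maximum of affine functions whose gradients lie in a finite set depending only on $n,d$. Therefore

$$\operatorname{dist}(s,Z)\lesssim q(s)-\min q.$$

Since $A$ minimizes $\Psi_x$, we have $q(0)\le\min q+O(1)$. Thus all of $Z$ lies within distance $O(1)$ of $0$. It follows that, for some $R=R(n,d)>0$,

$$\Psi_x(Ae^s)\ge\Psi_x(A)+3\qquad\text{whenever }|s|=R.\tag{3}$$

*Points 1 and 2.* Take $s^*\in Z$. Since $|s^*|\lesssim1$, we have $\psi_k(A)=q_k(s^*)+O(1)$. Now $q_0\ge0$, with equality whenever $Ae^s$ is admissible, and small multiples of $A$ are admissible. By Lemma 2.2, $q_0(s^*)=0$, which gives Point 1. The same lemma gives $q_1(s^*)\le q_1(s)$ for every admissible $Ae^s$. As $O$ is arbitrary, Point 2 follows.

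*Point 3.* Let $K=e^R$ and $y\in x+K^{-1}A(x)B$. For $|s|\le R$ we have $|(Ae^s)^{-1}(y-x)|\le1$. Hence (2) gives $|\Psi_y(Ae^s)-\Psi_x(Ae^s)|\le1$. By (3), $\Psi_y(Ae^s)>\Psi_y(A)$ for $|s|=R$, and by convexity also for $|s|>R$. So $A(y)=A(x)Oe^sO'$ with $|s|<R$. □

We also need to pass from coverings to triangulations.

**Lemma 2.4** *Consider $L$ polytopes in $\mathbb R^n$, each having at most $b$ vertices and meeting at most $b$ of the others. Their union has a triangulation with at most $C(n,b)L$ simplices, in which each of the polytopes is a union of simplices.*

**Proof.** We use induction on the largest dimension $k$ of a member, the case $k=0$ being trivial. Describe each member by boundedly many linear inequalities, and list the $k$-dimensional members as $Q_1,Q_2,\dots$. Cut $Q_i$ into $k$-dimensional pieces by the hyperplanes describing the members which meet it. The relative interior of a piece is then contained in, or disjoint from, each member. Discard the pieces of $Q_i$ contained in some $Q_j$ with $j<i$.

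Let $S$ be a retained piece of $Q_i$. Its relative interior misses the members of lower dimension, the other pieces of $Q_i$, and all $Q_j$ with $j<i$. Suppose it meets a piece $S'$ of $Q_j$ with $j>i$. Then $S\subseteq Q_j$, so $S$ and $S'$ have the same affine hull and their relative interiors meet. Hence $S'\subseteq Q_i$, and $S'$ was discarded. So the relative interior of $S$ misses all other retained pieces. Also, each $Q_j$ is a union of retained pieces, since almost every point of $Q_j$ lies in the relative interior of one.

Apply the induction hypothesis, with a larger $b$, to the facets of the retained pieces together with the members of lower dimension. Then cone the boundary of each retained piece from a point of its relative interior. □

**Theorem 2.1** *For all polynomials $f_1,\dots,f_m$ of degree at most $d$, every convex body $P\subset\mathbb R^n$ and every $\varepsilon>0$:*

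1. *$V(\varepsilon)\le N(\varepsilon)\lesssim V(\varepsilon)$, and after normalization both are comparable to $\rho^*$;*
2. *$P$ is the union of $O(V(\varepsilon))$ flat sets with disjoint interiors, each the intersection of $P$ with a polytope having $O(1)$ facets;*
3. *if $P$ is a polytope with at most $t$ facets, it has a triangulation into at most $C(n,d,t)V(\varepsilon)$ flat simplices.*

**Proof.** Let $C\subseteq P$ be a flat convex body containing $x$. By John's theorem, $z+AB\subseteq C\subseteq z+nAB$ for some $z$ and $A$. Then $\|A\|\lesssim1$, and $\|F_x\circ A\|\lesssim1$ by (1) and (2). So a fixed multiple of $A$ is admissible at $x$, and $|C|\lesssim1/\rho(x)$. By Lemma 2.1,

$$\rho^*\asymp\int_B\rho\lesssim V\le N.$$

It remains to construct the subdivisions with $O(\rho^*)$ pieces.

Put $E(x,r)=x+rA(x)B$. Suppose that $r\le1/K$ and that $E(x,r)$ meets $E(y,r)$. Applying Point 3 of Lemma 2.3 at a common point, we see that the two ellipsoids have comparable volumes and

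$$E(y,r)\subseteq E(x,3K^2r).\tag{4}$$

Fix $r=r(n,d)>0$ so small that $r'=3\sqrt nK^2r\le1/K$ and every $E(x,r')$ is flat. This is possible by (1) and Point 1 of Lemma 2.3.

Take a maximal family of disjoint ellipsoids $E(x_i,r)$, $i=1,\dots,L$, with centers in $P$. They lie in a ball of radius $O(1)$ and have volume $\gtrsim1/\rho^*$, so $L\lesssim\rho^*$. By maximality and (4), the parallelepipeds

$$\Pi_i=x_i+3K^2rA(x_i)[-1,1]^n\subseteq E(x_i,r')$$

cover $P$, and they are flat. If $\Pi_j$ meets $\Pi_i$, then (4) at radius $r'$ places $E(x_j,r)$ inside $E(x_i,3K^2r')$, and the two have comparable volumes. So each $\Pi_i$ meets $O(1)$ others.

Cut $\Pi_i$ by the facet hyperplanes of the earlier $\Pi_j$ which meet it. Keep the cells not contained in an earlier $\Pi_j$, and intersect them with $P$. This proves Points 1 and 2. Point 3 follows from Lemma 2.4 applied to the polytopes $\Pi_i\cap P$. □

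On a simplex, the affine interpolant lies between the two envelopes. So Point 3 also gives a continuous piecewise linear interpolant with error at most $\varepsilon$.

**Observation 2.1** *There are finitely many rational exponents $e_j\ge0$, depending only on $n,d$, and numbers $c_j=c_j(F,P)\ge0$ such that $N(\varepsilon)\asymp\sum_jc_j\varepsilon^{-e_j}$ for all $\varepsilon>0$. In particular, $N(4\varepsilon)\asymp N(\varepsilon)$.*

**Proof.** The generators in Lemma 2.1 can also be taken homogeneous in $g$, say of degrees $a_j$. Dividing $F$ by $\varepsilon$ then multiplies $|p_j|^{\gamma_j}$ by $\varepsilon^{-a_j\gamma_j}$. □

## 3 A single polynomial and mixed-integer relaxations

A *relaxation with $p$ integer variables* is a convex set $W\subseteq\mathbb R^n\times\mathbb R^m\times\mathbb R^p$ which satisfies two conditions.

**Condition 1** For every $x\in P$ there is $w\in\mathbb Z^p$ with $(x,F(x),w)\in W$.

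**Condition 2** If $(x,z,w)\in W$, $x\in P$ and $w\in\mathbb Z^p$, then $\|z-F(x)\|_\infty\le\varepsilon$.

Auxiliary continuous variables are covered, since they can be projected out. Let $p(\varepsilon)$ be the least possible $p$. Let $b(\varepsilon)\ge p(\varepsilon)$ be the least possible $p$ when $w$ is confined to $[0,1]^p$, so that the variables are binary.

**Observation 3.1** *For any $m$, we have $b(\varepsilon)=\log_2N(\varepsilon)+O(1)$.*

**Proof.** Give the sets $C_i$ of an optimal covering distinct binary codes $w_i$ of length $\lceil\log_2N\rceil$. The convex hull of the points $(x,F(x),w_i)$, $x\in C_i$, is a relaxation.

Conversely, fix a binary $w$ and consider the convex set of all $x\in P$ with $(x,z,w)\in W$ for some $z$. By Condition 2, convex combinations in this set satisfy $\|\sum\lambda_iF(x_i)-F(\sum\lambda_ix_i)\|_\infty\le2\varepsilon$. So its closure has gap at most $4\varepsilon$, and $N(4\varepsilon)\le2^{b(\varepsilon)}$. Now use Observation 2.1. □

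For the rest of this section let $m=1$, $F=f$, $H=\nabla^2f$ and $|H|=(H^2)^{1/2}$. The next lemma shows that at a typical point the Hessian controls all higher derivatives, however different its eigenvalues are.

**Lemma 3.1** *Suppose that $\|\wedge^jH(y)\|\lesssim\|\wedge^jH(x)\|$ for all $j$ and all $y\in x+B$. Then $\|F_x\circ(I+|H(x)|)^{-1/2}\|\lesssim1$.*

**Proof.** Rotate so that $H(x)$ is diagonal, with entries $\pm\sigma_i$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$. Let $r$ be its rank. We claim that, for $p\ge2$ and $j\le\min(r+1,n)$:

*every partial derivative of $f$ at $x$ of order $p$, with at most one of its $p$ indices smaller than $j$, is $O(\sigma_j)$.*

We use induction on $p$ and, for fixed $p$, on $j$. The case $p=2$ is clear. For $p\ge3$, write the derivative as $\partial_i\partial^\beta H_{ab}$, where $a$, $b$ and all indices in $\beta$ are at least $j$. Let $\Delta$ be the minor of $H$ with rows $1,\dots,j-1,a$ and columns $1,\dots,j-1,b$. We give its last row and column the number $j$. The polynomial $\Delta$ is $O(\sigma_1\cdots\sigma_j)$ on $x+B$, so

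$$\partial_i\partial^\beta\Delta(x)=O(\sigma_1\cdots\sigma_j).$$

Expand the determinant and apply the product rule.

First consider the terms in which all differentiations fall on one entry. Only the identity permutation contributes, because the undifferentiated off-diagonal entries vanish. If the entry is the last one, the term is $\pm\sigma_1\cdots\sigma_{j-1}\,\partial_i\partial^\beta H_{ab}(x)$. If it is $H_{kk}$ with $k<j$, its derivative is $O(\sigma_k)$ by the claim for $(p,k)$. Since $|H_{ab}(x)|\le\sigma_j$, such a term is $O(\sigma_1\cdots\sigma_j)$.

In all other terms, every factor is a derivative of $f$ of order less than $p$. By induction, a factor in position $(k,l)$ which does not receive $\partial_i$ is $O(\min(\sigma_k,\sigma_l))$. The one factor which does receive $\partial_i$ is $O(\max(\sigma_k,\sigma_l))$. Depending on where this maximum is attained, bound every factor by the $\sigma$ of its row, or every factor by the $\sigma$ of its column. Either way, the product is $O(\sigma_1\cdots\sigma_j)$.

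Dividing by $\sigma_1\cdots\sigma_{j-1}>0$ proves the claim. Taking $j=\min(i_2,r+1)$, we see that a derivative with indices $i_1\le i_2\le\dots\le i_p$ is $O(\sigma_{i_2})$. With $\delta_i=(1+\sigma_i)^{-1/2}$ we have $\sigma_{i_2}\delta_{i_1}\cdots\delta_{i_p}\le\sigma_{i_2}\delta_{i_2}^2\le1$, and the lemma follows. □

**Theorem 3.1** *Let $f$ be a polynomial of degree at most $d$, and choose affine coordinates in which $B\subseteq P\subseteq nB$. Then, for every $\varepsilon>0$,*

$$N(\varepsilon)\asymp2^{p(\varepsilon)}\asymp\int_P\det\bigl(I+\varepsilon^{-1}|\nabla^2f(x)|\bigr)^{1/2}dx.$$

**Proof.** Let $\varepsilon=1$, and call the integral $D$. Put $M_k=\max_P\|\wedge^kH\|$ and $M_0=1$. The integrand is comparable to $\sum_k\|\wedge^kH\|^{1/2}$, and $\|\wedge^kH\|^2$ is a polynomial of bounded degree. So $D\asymp\sum_kM_k^{1/2}$.

Choose $x_0\in\frac12B$ by Point 2 of Lemma 2.1, applied to the polynomials $\|\wedge^kH\|^2$. By Lemma 3.1, a fixed multiple of $(I+|H(x_0)|)^{-1/2}$ is admissible at $x_0$. Therefore

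$$2^{p(\varepsilon)}\lesssim N\asymp\rho^*\lesssim\rho(x_0)\lesssim D.$$

It remains to show that $2^p\gtrsim M_k^{1/2}$ for every relaxation with $p$ integer variables and every $k\ge1$ with $M_k>0$.

Rotate so that the leading principal $k\times k$ minor $\Delta$ of $H$ satisfies $|\Delta(x_0)|\gtrsim M_k$. On $B$, the polynomial $\Delta$ has Lipschitz constant $O(M_k)$. So $|\Delta|\gtrsim M_k$ on a $k$-dimensional ball $Q\subseteq P$ of radius $\gtrsim1$, centered at $x_0$ and parallel to the first $k$ axes. From now on we restrict $f$ to $Q$, and gradients and volumes are $k$-dimensional.

We start with the parity argument of [18]. Classify the points of $Q$ by the residue modulo 2 of a vector $w$ given by Condition 1. Some class has a closure $S$ with $|S|\gtrsim2^{-p}$. The midpoint of two vectors with the same residue is integral, so Condition 2 gives

$$|\Phi(x,y)|\le2\quad(x,y\in S),\qquad\text{where }\ \Phi(x,y)=f(x)+f(y)-2f\bigl(\tfrac{x+y}2\bigr).$$

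As in the third normalization, choose $O(1)$ points $y_l\in S$ such that every polynomial $\Phi(\cdot,y)$, $y\in S$, is a combination of the $\Phi(\cdot,y_l)$ with coefficients in $[-1,1]$. Any $k$ of the $\Phi(\cdot,y_l)$ map $S$ into $[-2,2]^k$. By Bézout's theorem, each value has $O(1)$ preimages at which the Jacobian determinant is nonzero. Let $J(x)$ be the largest modulus of these determinants at $x$. The area formula gives

$$\int_SJ(x)\,dx\lesssim1.\tag{5}$$

Now fix $x\in S$ and let $Y=\{\nabla_x\Phi(x,y):y\in S\}$. By multilinearity, any $k$ vectors of $Y$ have determinant $O(J(x))$. Choosing $k$ of them with maximal determinant and using Cramer's rule, we get $|Y|\lesssim J(x)$.

On the other hand, the map $y\mapsto\nabla_x\Phi(x,y)$ has Jacobian determinant $\pm2^{-k}\Delta(\frac{x+y}2)$. Bézout's theorem and the area formula now give $|Y|\gtrsim M_k|S|$. Inserting $J(x)\gtrsim M_k|S|$ in (5) yields $M_k|S|^2\lesssim1$. Hence $2^p\gtrsim M_k^{1/2}$. □

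Because its constants do not depend on the coefficients, the theorem can be applied to Taylor polynomials.

**Observation 3.2** *Let $f\in C^s([0,1]^n)$, $s\ge3$, have derivatives of order $s$ bounded by $M$. Let $1/h$ be a positive integer with $M(nh)^s\le\varepsilon$. The least size of a partition into flat convex sets which refines the grid of mesh $h$ is comparable to*

$$\int_{[0,1]^n}\det\bigl(h^{-2}I+\varepsilon^{-1}|\nabla^2f|\bigr)^{1/2},$$

*with constants depending only on $n$ and $s$.*

**Proof.** On a grid cube, let $g$ be the Taylor polynomial of degree $s-1$ at the center. Then $|f-g|\le\varepsilon/4$, so the gaps of $f$ and $g$ differ by at most $\varepsilon/2$. The singular values of their Hessians differ by $O(\varepsilon/h^2)$, so the two integrands are comparable. Apply Theorems 2.1 and 3.1 to $g$ on the rescaled cube, with accuracies $\varepsilon/2$ and $2\varepsilon$, and sum over the cubes. □

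## 4 Bivariate functions over polygons

In the plane, a closed formula holds for any number of functions, and it needs no special coordinates.

**Theorem 4.1** *Let $f_1,\dots,f_m$ be bivariate polynomials of degree at most $d$, and let $P$ be a convex polygon or any planar convex body. Then, for every $\varepsilon>0$,*

$$N(\varepsilon)\asymp2^{p(\varepsilon)}\asymp1+\sqrt{\frac{\operatorname{gap}(P)}\varepsilon}+\frac1\varepsilon\max_{k,l}\int_P\sqrt{|\det\nabla^2(f_k+f_l)|},$$

*where $k=l$ is allowed and the constants depend only on $d$.*

**Proof.** All terms are affinely invariant, so we normalize. Put

$$M_1=\max_k\max_P\|\nabla^2f_k\|,\qquad M_2=\max_{k,l}\max_P|\det\nabla^2(f_k+f_l)|.$$

The right-hand side is comparable to $D=1+M_1^{1/2}+M_2^{1/2}$. A relaxation of $F$ yields one of $f_k+f_l$ with accuracy $2\varepsilon$. So Theorem 3.1 and Observation 3.1 give $D\lesssim2^{p(\varepsilon)}\lesssim N$.

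For the converse, assume $M_1>0$, since otherwise $N=1$. Put $\lambda=M_1$ and $\mu=M_2/M_1\lesssim\lambda$. Let $f_1$ be the basic function with the largest value of $\max_P\|\nabla^2f_k\|$, and put $g_k=f_1+\frac12f_k$ for basic $f_k$. Then $\max_P\|\nabla^2g_k\|\asymp\lambda$, and each basic function is a bounded combination of the $g_k$. By polarization, every bounded combination of the $g_k$ has Hessian determinant $O(\lambda\mu)$ on $P$.

Choose $x$ by Point 2 of Lemma 2.1, applied to all $\|\nabla^2g_k\|^2$ and $\det\nabla^2g_k$. Let $G_k=\nabla^2g_k(x)$, so that $\|G_k\|\asymp\lambda$. Rotate so that $G_1$ is diagonal, with first entry of modulus $\asymp\lambda$. Its second entry is then $O(\mu)$. From

$$\det(G_1+G_k)-\det G_1-\det G_k=O(\lambda\mu)$$

we get $(G_k)_{22}=O(\mu)$, and then $(G_k)_{12}^2=O(\lambda\mu)$. The identity

$$|G_k|=\frac{G_k^2+|\det G_k|\,I}{\operatorname{tr}|G_k|}$$

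now shows that $u^T|G_k|u\lesssim\lambda u_1^2+\mu u_2^2$ for all $u$.

Let $A=\operatorname{diag}(1+\lambda,1+\mu)^{-1/2}$. Then $\|(I+|G_k|)^{1/2}A\|\lesssim1$ for all $k$. Lemma 3.1, applied to each $g_k$, gives $\|F_x\circ A\|\lesssim1$. Hence $N\lesssim\rho(x)\lesssim\sqrt{(1+\lambda)(1+\mu)}\lesssim D$. □

**Observation 4.1** *In the setting of Theorem 4.1, there is a binary branching tree which splits $P$ along straight lines and has $O(N\log2N)$ leaves, all of them flat.*

**Proof.** By Lemma 2.4, the union of the parallelograms $\Pi_i$ has a triangulation into flat triangles with $O(N)$ edges. Paterson and Yao [21] prove that, given $L$ noncrossing segments, the plane can be split recursively along lines into $O(L\log2L)$ regions whose interiors miss the segments. Apply this to the edges, and intersect the regions with $P$. □

### Examples

**$f(x,y)=xy$ over $P=\{(x,y)\in[0,1]^2:|x-y|\le\eta\}$, $0<\eta\le1$**

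Here $\operatorname{gap}(P)\asymp1$ and $|P|\asymp\eta$. So $N(\varepsilon)\asymp\varepsilon^{-1/2}+\eta/\varepsilon$ for $\varepsilon\le1$. The asymptotic term $\eta/\varepsilon$ has the right order only when $\varepsilon\lesssim\eta^2$.

**$f(x,y)=(y-x^2)^2$ over $[-1,1]^2$**

At the origin, the ellipse $(I+|H|/\varepsilon)^{-1/2}B$ contains a horizontal segment of length 2, on which $f=x^4$. Its gap does not tend to zero with $\varepsilon$. So the Hessian gives the right number of pieces, but not always their shapes, which come from Lemma 2.3.

**Two cubics in five variables**

Let $F(U,z)=U(z+\det(U)e_1)$, where $U$ is a symmetric $2\times2$ matrix and $z\in\mathbb R^2$. Take $P=[-1,1]^5$ and $\varepsilon\le1$. The quadratic part of $F$ at $(U_0,z_0)$ is

$$U\bigl(z+\ell(U)e_1+\operatorname{adj}(U)U_0e_1\bigr),$$

where $\ell$ is the derivative of $\det$ at $U_0$. It vanishes on a three-dimensional subspace. So every second-order Taylor polynomial of $F$ at a point of $P$ needs only $O(\varepsilon^{-2})$ pieces.

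However, $F$ needs $\gtrsim\varepsilon^{-7/3}$ pieces. At the origin, the forms $c^TUz$, $c\neq0$, have rank 4, and their kernels span the subspace $\{z=0\}$. If two subspaces with dimensions summing to 6 are orthogonal for all these forms, each contains every kernel. So both equal $\{z=0\}$, on which $F$ does not vanish.

Let $\delta_1\ge\dots\ge\delta_5$ be the singular values of a matrix admissible for $F/\varepsilon$ at the origin. The preceding remark and the compactness of the orthogonal group give $\delta_1\delta_5\lesssim\varepsilon$, $\delta_2\delta_4\lesssim\varepsilon$ and $\delta_3^3\lesssim\varepsilon$. Hence $N\gtrsim\rho(0)\gtrsim\varepsilon^{-7/3}$.

**Underestimation alone**

Theorem 2.1 becomes false if flatness is replaced by the condition $f-CE_{f,C}\le\varepsilon$ on $C$. For small $\delta>0$, take $P=[-1,1]^2$ and

$$t=y-x^2,\qquad\varphi(t)=(t^2-\delta^2)^2,\qquad f=32x^2+\varphi(t),\qquad\varepsilon=\delta^4/2.$$

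Replace $\varphi$ by $\delta^2(\delta-|t|)^2$ on $[-\delta,\delta]$. This gives a minorant $\chi$ with $\varphi-\chi\le\frac49\delta^4$. It is convex on $[-2,0]$ and on $[0,1]$, with slopes of modulus at most 32. On a convex subset of $P$ where $t$ does not change sign, $32x^2+\chi(t)$ is therefore a supremum of convex quadratics, so the subset satisfies the condition. Every point of $P$ lies in such a subset of area at least $\frac12$: the part of $P$ above the parabola $t=0$, or below one of its tangents. The volume bound is thus at most 8.

Now place points on the curve $t=-\delta$ with abscissae $\sqrt{2\delta}$ apart. A convex set containing three of them contains a vertical segment from $t=-\delta$ to $t=\delta$. At its midpoint, $f-CE_{f,C}\ge\delta^4$. So $\gtrsim\delta^{-1/2}$ pieces are needed.

## 5 Conclusions

For polynomials of fixed degree and dimension, Section 2 shows that the volumes of the largest flat sets determine the size of an optimal piecewise relaxation, up to a constant factor and at every accuracy. Overlapping pieces gain only a constant factor over partitions, and over triangulations when the domain is a polytope with a bounded number of facets. Sections 3 and 4 give closed formulas for one polynomial and for families of bivariate polynomials. In those cases, general integer variables save only an additive constant over binary ones.

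The constants come partly from compactness arguments and are not explicit. We have not settled the role of general integer variables for several polynomials in three or more variables, nor found the right count when only underestimation is required.
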